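\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^{\star}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\title{Sharp Recovery Thresholds for Diffusion based Hard Thresholding, and Why It Beats the Centralized Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many Gaussian measurements the diffusion algorithms DiFIGHT and MoDiFIGHT need in order to recover a very sparse vector $x\in\real^n$ in $n^{o(1)}$ iterations. The answer depends on an effective sparsity $p(x)$, which is at most the sparsity $K$ and can be far smaller. On a connected, non-bipartite, loopless $d$-regular network whose neighborhoods do not nearly coincide, DiFIGHT has a sharp threshold at $2p(x)\log n/d$ measurements per node. MoDiFIGHT has a sharp threshold at $2p(x)\log n$, and consensus hard thresholding needs at least that many. Random node selection does not change these thresholds. As a consequence, diffusion can recover $x$ from fewer measurements \emph{in total} than basis pursuit or iterative hard thresholding (IHT) need on the pooled data. For Gaussian amplitudes the gain over basis pursuit approaches a factor of $4.67$. For geometrically decaying amplitudes, DiFIGHT succeeds with $5\log n$ measurements for every fixed $K$, while centralized IHT fails with order $\sqrt K\log n$ measurements for every step size away from one exceptional value. The reason is that a wrong coordinate which looks good to one node is rejected by its neighbors, so it cannot grow.
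\end{abstract}

\section{Introduction}
A network of $L$ nodes has to find a $K$-sparse vector $\xs\in\real^n$. Node $v$ holds $m$ measurements $y_v=\Phi_v\xs$, and the nodes jointly try to solve
\[
\min_{z\in\real^n}\ \sum_{v=1}^L\|y_v-\Phi_vz\|^2\quad\text{s.t.}\quad\|z\|_0\le s,
\]
where $s\ge K$. Mukhopadhyay and Chakraborty~\cite{mc} proposed two algorithms for this task, DiFIGHT and MoDiFIGHT, which combine IHT~\cite{bd} with diffusion. Their analysis uses restricted isometry constants of the individual nodes, so it applies when a single node could solve the problem alone. Their experiments show two effects that this analysis does not explain. Diffusion needs far fewer measurements than consensus IHT~\cite{rfm}. More surprisingly, it needs fewer than \emph{centralized} IHT, which sees all the data. They attribute the gain to the diversity of the local gradients.

The other guarantees known to us do not explain the second effect either. Distributed greedy methods reproduce the centralized iteration~\cite{pek} or are analyzed through restricted isometry conditions~\cite{cmkt,zmrc}. Diffusion is known to improve on consensus in stability and mean square error~\cite{ts}. For sparse regression, diffusion with an $\ell_1$ constraint~\cite{jssh} and gradient tracking~\cite{mssc} reach the centralized statistical rate up to constants, given enough mixing per iteration. Recent work obtains the centralized rate for gradient tracking with hard thresholding, in quantile regression with large local samples~\cite{ysz}. In these results the centralized algorithm is the benchmark to be matched.

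Two ideas from elsewhere are close to ours. The first is that false variables tend to differ between subsamples, which underlies stability selection~\cite{mb} and distributed voting~\cite{fn}. The second is that unequal amplitudes make recovery easier. Basis pursuit needs about $2K\log n$ measurements for a very sparse vector whatever its amplitudes~\cite{dt}. In contrast, the requirements of sequential matching pursuit with a known ordering~\cite{frg} and of Bayesian message passing with a known prior~\cite{tak} depend on the amplitudes. We show that plain diffusion exploits both effects, with no voting step and no prior. Our contributions are the following.
\begin{itemize}
\item We prove that DiFIGHT converges once every neighborhood holds about $2p(\xs)\log n$ measurements, provided that the neighborhoods do not nearly coincide (Theorem~\ref{thm:rec}). One measurement per node is allowed, and $s$ may greatly exceed $K$. The theorem also covers MoDiFIGHT and the four random selection strategies of~\cite{mc}.
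\item We prove a matching converse for all step sizes and all graphs (Theorem~\ref{thm:conv}). This gives sharp thresholds, and separates diffusion from consensus by a factor of at least the degree.
\item We prove that centralized IHT can need more measurements than DiFIGHT by an unbounded factor (Theorem~\ref{thm:iht}). Centralized IHT is DiFIGHT on the complete graph, so this gain is obtained by deleting links.
\end{itemize}
The results concern noiseless Gaussian measurements and sparsity at most a small power of $n$. The recovery theorem uses a small step size, whose exponent we have not optimized.

\section{Notation}
The superscript $t$ denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The vector $x_U$ agrees with $x$ on $U$ and is zero elsewhere. The operator $H_s$ keeps the $s$ entries of largest magnitude, with ties broken by index. The support of $\xs$ is $\Lambda$, with $|\Lambda|=K$, and indices outside $\Lambda$ are called \emph{null}. We put $M=Lm$ and $\tau=\sqrt{2\log n}$. The $M\times n$ matrix $\Phi$ stacks the matrices $\Phi_u$. The $l$th columns of $\Phi$ and $\Phi_u$ are $\phi_l$ and $\phi_{ul}$, and $\Phi_{u,U}$ consists of the columns of $\Phi_u$ indexed by $U$. For a vector $x$ we write $\osc(x)=\max_v x_v-\min_v x_v$.

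\section{Diffusion based Hard Thresholding}
\subsection{Deterministic and randomized strategies}
The vector $\xs$ is fixed, and $\Phi$ has independent $\mathcal N(0,1/m)$ entries. The network is a connected, non-bipartite, undirected graph in which loops are allowed. The neighborhood $\mathcal N_v$ contains $v$ exactly when $v$ has a loop, and $d_v=|\mathcal N_v|\ge3$. As in the experiments of~\cite{mc}, the weights are $a_{uv}=1/d_v$ for $u\in\mathcal N_v$, and zero otherwise.

At step $k$ a group $G_k$ of nodes is active. The groups are i.i.d.\ and independent of $\Phi$, with $\pi_v=\mathbb P(v\in G_k)\ge1/L$. This includes the deterministic algorithms, where all nodes are active. It also includes the strategies RP, RNP, RGP$_r$ and RGNP$_r$ of~\cite{mc} with uniform selection.

All nodes start from $x_v^0=0$. With $r_u^k=y_u-\Phi_ux_u^k$ and a step size $\mu>0$, the iteration is
\begin{align*}
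\psi_u^k&=x_u^k+\mu\Phi_u^tr_u^k,\qquad
\hat\psi_u^k=\begin{cases}\psi_u^k&\text{(DiFIGHT)},\\ H_s(\psi_u^k)&\text{(MoDiFIGHT)},\end{cases}\\
x_v^{k+1}&=H_s\Big(\sum_ua_{uv}\hat\psi_u^k\Big)\ \text{ for }v\in G_k,\qquad x_v^{k+1}=x_v^k\ \text{ for }v\notin G_k.
\end{align*}
In consensus IHT, an active node instead sets $x_v^{k+1}=H_s(\sum_ua_{uv}x_u^k+\mu\Phi_v^tr_v^k)$.

\subsection{Discussion on the screening of coordinates}
In each algorithm, a fresh gradient first meets the operator $H_s$ inside a vector
\[
z_v^k=h_v^k+\mu g_v^k,\qquad g_v^k=\frac1{b_v}\sum_{u\in\mathcal B_v}\Phi_u^tr_u^k,\qquad b_v=|\mathcal B_v|.
\]
For DiFIGHT $\mathcal B_v=\mathcal N_v$, and for the other two algorithms $\mathcal B_v=\{v\}$. For MoDiFIGHT $h_v^k=x_v^k$, and for the other two $h_v^k=\sum_ua_{uv}x_u^k$. Thus node $v$ screens new coordinates with $b_vm$ measurements. We say that $v$ \emph{keeps} $l$ at step $k$ if $H_s(z_v^k)_l\ne0$, whether or not this vector is used at that step.

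In centralized IHT, a null coordinate that has been kept goes on accumulating gradient steps. It absorbs part of the residual and blocks a slot. In a network, a null coordinate typically passes the screening at only one node. Averaging then dilutes it at every step, and it stays of order $\mu$. Such coordinates are harmless. Their only effect is to maintain an entry threshold proportional to the current error. A true coordinate above this threshold passes at every node and grows.

\section{Theoretical results}
\subsection{Preliminaries and assumptions}
\begin{define}[Effective sparsity]
For a nonzero $K$-sparse vector $x$, let
\[
p(x)=\max_{\sigma>0}\ \frac1{\sigma^2}\sum_{j:\,|x_j|\le\sigma}x_j^2 .
\]
\end{define}
We have $1\le p(x)\le K$, and $p(x)=K$ when $x$ has $K$ nonzero entries of equal magnitude.

\begin{define}[Overlap]
Let $\beta^v\in\real^L$ be the indicator vector of $\mathcal B_v$ divided by $\sqrt{b_v}$. Put $\gamma_{vw}=\ip{\beta^v}{\beta^w}$ and $\beta^{vw}=\beta^w-\gamma_{vw}\beta^v$. The overlap of the algorithm on the network is
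\[
\kappa=\max_{v\ne w}\Big(\gamma_{vw}+\frac{a_{vw}}{1-a_{vv}}\sqrt{b_w/b_v}\Big).
\]
\end{define}
We shall need $\kappa<1$. For MoDiFIGHT, $\kappa\le1/2$ on every network. For DiFIGHT on a loopless $d$-regular graph, $\kappa\le1-1/d$ unless two nodes have the same open or the same closed neighborhood. The complete graph violates the condition.

\begin{lem}\label{lem:comp}
Fix $\eta\in(0,1/4]$. Let $n$ be large and $K+M\le n^{\eta/2}$. With probability at least $1-1/n$:
\begin{enumerate}
\item $\|\phi_{ul}\|^2\le8\log n$ for all $u,l$;
\item for every $\rho\in\real^M$, at least $n^\eta$ null indices $l$ satisfy $\sqrt m\,|\ip{\phi_l}{\rho}|\ge(1-\eta)\tau\|\rho\|$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Let $\rho_v^k\in\real^M$ consist of the blocks $r_u^k$ for $u\in\mathcal B_v$, and of zeros elsewhere. Then $g_{v,l}^k=\ip{\phi_l}{\rho_v^k}/b_v$, and $h_v^k$ has at most $Ls$ nonzero entries. If $(L+1)s\le n^\eta$, the lemma therefore shows that
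\begin{equation}\label{eq:barrier}
\text{at least $s$ null entries of $z_v^k$ have magnitude at least }\ (1-\eta)\frac{\mu\tau\|\rho_v^k\|}{b_v\sqrt m}.
\end{equation}

\begin{define}[Isometric set]
Let $\mathcal F\subset\real^L$ consist of the vectors $(a_{uv})_u$ and the entrywise products $\beta^v\beta^v$, $\beta^v\beta^{vw}$ and $\beta^{vw}\beta^{vw}$, for all $v,w$. An index set $U$ is $\delta$-isometric if $\|\sum_uf_u(\Phi_{u,U}^t\Phi_{u,U}-I)\|\le\delta$ for all $f\in\mathcal F$.
\end{define}

\begin{lem}\label{lem:rip}
Let $b=\min_vb_v$, $\delta\in(0,1)$ and $q\ge0$. There are absolute constants $C_1,c_1>0$ with the following property. If $\delta^2bm\ge C_1(K+q\log n+\log L)$, then with probability at least $1-e^{-c_1\delta^2bm}$, every set consisting of $\Lambda$ and at most $q$ null indices is $\delta$-isometric.
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

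The main difficulty is that the error depends on all columns through a long, discontinuous iteration. It could therefore become aligned with null columns. The next lemma limits this uniformly over all short trajectories, including those that go on to use the aligned columns. For $\beta\in\real^L$ and a unit vector $e$, define the score
\[
Z_l(\beta,e)=\frac{\sqrt m}{\tau}\sum_u\beta_u\ip{\phi_{ul}}{\Phi_ue}.
\]

\begin{lem}\label{lem:few}
Fix $\eta\in(0,1/4]$ and $\delta\in(0,\eta/8]$, and let $n$ be large. Let the number $T$ and the integer $J$ satisfy
\[
1\le T\le\frac{\eta^2\log n}{1024},\qquad J\ge\frac{1024KT}{\eta^2\log n},\qquad JL\le n^{\eta/10}.
\]
With probability at least $1-n^{-\eta/4}$, there are no distinct null indices $l_1,\dots,l_J$, nodes $v_i,w_i$ and unit vectors $e_i,e_i'$ such that
\begin{enumerate}
\item each set $S_i=\Lambda\cup\{l_1,\dots,l_{i-1}\}$ is $\delta$-isometric and contains the supports of $e_i$ and $e_i'$;
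\item $Z_{l_i}(\beta^{v_i},e_i)^2+Z_{l_i}(\beta^{v_iw_i},e_i')^2\ge(1+\eta)^2$ for each $i$;
\item the $2J$ vectors, in some order, form a polygonal path of length at most $T$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:few}.\end{proof}

Finally, let $P_k$ be the stochastic matrix with $(P_kx)_v=\sum_ua_{uv}x_u$ for $v\in G_k$, and $(P_kx)_v=x_v$ otherwise.

\begin{lem}\label{lem:mix}
Let $0<\mu\le L^{-20}$ and $W=\lceil8L^5\log(1/\mu)\rceil$. With probability at least $1-\mu$, the following holds for every $k\le\mu^{-2}$. Every node is active at some step in $[k,k+W)$, and $\osc(P_{k+W-1}\cdots P_kx)\le\osc(x)/2$ for all $x\in\real^L$.
\end{lem}
\begin{proof}See Appendix~\ref{app:mix}.\end{proof}

\subsection{Notation used in the main results}
\begin{itemize}
\item $p=p(\xs)$.
\item $R$ is any number with $R\ge4\|\xs\|/\min_{j\in\Lambda}|\xs_j|$. It bounds the dynamic range and sets the target accuracy.
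\item $Q=sMR$.
\item The network has \emph{recovered} $\xs$ at step $k$ if $\max_v\|x_v^k-\xs\|\le\|\xs\|/R$. The $K$ largest entries at every node then identify $\Lambda$.
\end{itemize}

\subsection{Main results}
\subsubsection{Distributed algorithms}
\begin{thm}[Recovery]\label{thm:rec}
Fix $\epsilon\in(0,1]$ and $\kappa_0<1$. There are constants $C,c>0$, depending only on $\epsilon$ and $\kappa_0$, such that the following holds for DiFIGHT and for MoDiFIGHT. Let $n\ge C$, $\kappa\le\kappa_0$, $Q\le n^c$ and $0<\mu\le Q^{-20}$. Suppose that
\begin{equation}\label{eq:side}
s\ge K+\Big\lfloor\frac{CK\log R}{\log n}\Big\rfloor,\qquad \min_vb_vm\ge CK\log R,
\end{equation}
and that
\begin{equation}\label{eq:main}
b_vm\ge\frac{(2+\epsilon)\,p\log n}{(1-a_{vv})^2}\quad\text{for all }v.
\end{equation}
Then, with probability at least $1-n^{-c}-\mu$:
\begin{enumerate}
\item the network has recovered $\xs$ at every step $k\ge\mu^{-2}$;
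\item if $s\le M$, every $x_v^k$ converges to $\xs$ at a linear rate.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:rec}.\end{proof}

Part 1) allows $s>M$, in which case infinitely many $s$-sparse vectors fit all the data exactly. For a fixed signal and large $n$, condition~\eqref{eq:side} allows $s=K$.

\begin{thm}[Converse]\label{thm:conv}
Fix $\epsilon\in(0,1]$. There are $C,c>0$ such that the following holds for each of the three algorithms, on every network and with every step size. Let $n\ge C$, $sM\le n^c$, and $b_vm\le(2-\epsilon)p\log n$ for all $v$. Then there is a nonempty set $\Lambda_0\subseteq\Lambda$ such that, with probability at least $1-n^{-c}$, all iterates $x_v^k$ with $k\le n^c$ vanish on $\Lambda_0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Call $m^\star$ the \emph{threshold} of an algorithm if, for every fixed $\epsilon>0$, the following hold with probability tending to one. When $m\ge(1+\epsilon)m^\star$, a suitable step size gives recovery in $n^{o(1)}$ steps. When $m\le(1-\epsilon)m^\star$, there is no recovery in $n^{o(1)}$ steps, whichever step size is chosen.

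\begin{cor}[Sharp thresholds]\label{cor:sharp}
Let $n\to\infty$ with $Q=n^{o(1)}$, $s\ge2K$ and $K\log R=o(p\log n)$. Let all degrees be $(1+o(1))d$, and suppose that there are no loops or that $d\to\infty$.
\begin{enumerate}
\item If its overlap stays below a constant less than one, DiFIGHT has threshold $2p\log n/d$.
\item MoDiFIGHT has threshold $2p\log n$.
\item Consensus IHT does not recover $\xs$ in $n^{o(1)}$ steps when $m\le(2-\epsilon)p\log n$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply the two theorems, with $\mu=Q^{-20}$ in the first.
\end{proof}

\subsubsection{Centralized algorithms}
The known bound for basis pursuit~\cite{dt} follows quickly from Lemma~\ref{lem:comp}. If $\xs$ minimizes $\|x\|_1$ subject to $\Phi x=\Phi\xs$, there is a dual vector $\rho$ with $\|\Phi^t\rho\|_\infty\le1$ and $\ip{\Phi\sign(\xs)}{\rho}=K$. The lemma gives $(1-\eta)\tau\|\rho\|\le\sqrt m$. Also $\|\Phi\sign(\xs)\|\le\sqrt{K/m}\,(\sqrt M+\eta\tau)$ with probability at least $1-n^{-\eta^2}$. Hence, for $K=n^{o(1)}$, basis pursuit needs
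\begin{equation}\label{eq:bp}
M\ge(2-o(1))K\log n .
\end{equation}

Centralized IHT is the iteration $x^{k+1}=H_s\big(x^k+\frac\mu L\Phi^t\Phi(\xs-x^k)\big)$ with $x^0=0$.

\begin{thm}[Failure of centralized IHT]\label{thm:iht}
There is an absolute constant $C_0$ with the following property. Fix the nonzero entries of a unit vector $\xs$, an integer $s\ge K$, and a number $\vartheta>0$ different from every $|\xs_j|$. Put $\omega=\sum_{|\xs_j|<\vartheta}(\xs_j)^2$, and assume that $s\vartheta^2\omega\ge C_0$. Let $n\to\infty$ with $M/\log n\to2/\vartheta^2$. Then there is a number $\mu_0$ such that, for every step size $\mu=\mu(n)>0$ bounded away from $\mu_0$, the probability that centralized IHT converges to $\xs$ tends to zero.
\end{thm}
\begin{proof}See Appendix~\ref{app:iht}.\end{proof}

\section{Comparison of the algorithms}
\subsection{Network setup}
By Corollary~\ref{cor:sharp}, DiFIGHT needs $(L/d)\,2p\log n$ measurements in total. The factor $L/d$ can be arbitrarily close to one. One example is the loopless complete graph on a fixed number $L\ge6$ of nodes with a Hamiltonian cycle removed, for which $d=L-3$. Another is the Erd\H{o}s--R\'enyi graph with loops and a fixed edge probability $\varrho\in(0,1)$. There $d\sim\varrho L$ and $\kappa\to\varrho$ as $L\to\infty$, so the corollary applies even with $m=1$.

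\subsection{Gaussian amplitudes}
This is the signal model simulated in~\cite{mc}. Let $K\to\infty$ with $K=n^{o(1)}$. With probability tending to one, $R=K^2$ is admissible. For a standard normal variable $g$,
\[
\frac pK\to\max_{\sigma>0}\frac{\E[g^2;\,|g|\le\sigma]}{\sigma^2}\approx0.214
\]
in probability. This follows from the uniform law of large numbers for $\sigma\ge\sigma_0$, because smaller values of $\sigma$ contribute at most the fraction of entries below $\sigma_0$. On the networks above, the total requirement of DiFIGHT therefore approaches about $0.428K\log n$. This is smaller than~\eqref{eq:bp} by a factor of about $4.67$.

\subsection{Geometric amplitudes}
Let $\xs_j$ be proportional to $2^{-j/2}$ for $1\le j\le K$, so that $p<2$. Fix $K$, take $s=K$, and let $n\to\infty$. On the first network above with $L=18$, Theorem~\ref{thm:rec} shows that DiFIGHT converges to $\xs$ from $M\le5\log n$ measurements, whatever the value of $K$. Basis pursuit needs $(2-o(1))K\log n$. In Theorem~\ref{thm:iht} we have $\omega\ge\vartheta^2/2$ whenever $\vartheta$ lies between two of the nonzero entries. So for large $K$, centralized IHT still fails at $M\sim c\sqrt K\log n$, with $c$ bounded below by an absolute constant.

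Both effects reported in~\cite{mc} thus hold as theorems in this asymptotic regime. The near equality of DiFIGHT and MoDiFIGHT, which was observed there at $n=200$, does not persist: their thresholds differ by the factor $d$.

\appendices
\section{Proofs of Lemmas~\ref{lem:comp} and~\ref{lem:rip}}\label{app:basic}
The standard facts on nets, Bernstein's inequality and Gaussian concentration used in the appendices can be found in~\cite{ver,blm}.

\emph{Lemma~\ref{lem:comp}.} Each of the $Mn$ entries of $\sqrt m\Phi$ exceeds $2\tau$ in magnitude with probability at most $2n^{-4}$. If none does, then 1) holds and $\sqrt m\|\phi_l\|\le n$ for all $l$.

For a fixed unit vector $\rho$, the number of null $l$ with $\sqrt m|\ip{\phi_l}{\rho}|\ge(1-\eta)\tau+1$ is binomial, with mean $n^{2\eta-\eta^2-o(1)}\ge2n^{3\eta/2}$. It is below $n^\eta$ with probability at most $\exp(-n^{3\eta/2}/4)$. The unit sphere has a $1/n$-net of size at most $(3n)^M\le\exp(n^\eta)$. Passing to the nearest net point changes $\sqrt m\ip{\phi_l}{\rho}$ by at most $1$. A union bound gives 2).

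\emph{Lemma~\ref{lem:rip}.} We have $|\mathcal F|\le4L^2$, and every $f\in\mathcal F$ satisfies $\|f\|_1\le1$ and $\|f\|_\infty\le1/b$. For a fixed unit vector $e$, the sum $\sum_uf_u(\|\Phi_ue\|^2-1)$ is a linear combination of independent centered $\chi_1^2$ variables. The largest coefficient and the sum of the squared coefficients are both at most $1/(bm)$. By Bernstein's inequality, the sum exceeds $\delta/2$ in magnitude with probability at most $2e^{-2c_1\delta^2bm}$. Now take a union bound over $\mathcal F$, over at most $n^q$ maximal sets, and over a $1/4$-net of size at most $9^{K+q}$ for each set.

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}
Suppose that such a configuration exists. By 2), there are angles $\alpha_i$, taken from a fixed set of size $C_\eta$, with
\[
Z_{l_i}(\beta^{v_i},e_i)\cos\alpha_i+Z_{l_i}(\beta^{v_iw_i},e_i')\sin\alpha_i\ge1+3\eta/4 .
\]
By 3), the ordered list of $2J$ vectors can be cut greedily into at most $T+1\le2T$ consecutive runs, each of path length at most $1$. The number of choices of indices, nodes, angles, order and cuts is at most
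\[
(nL^2C_\eta)^J(2J)!\,4^J\le n^{(1+\eta/4)J}.
\]
Fix one choice. It suffices to show that suitable vectors exist for it with probability at most $n^{-(1+\eta/2)J}$.

Put $N=K+J$, and identify $\real^N$ with the vectors supported on $\Lambda\cup\{l_1,\dots,l_J\}$. Define the following vectors, padded with zeros:
\[
\xi_i=\sqrt m\sum_u\beta_u^{v_i}\Phi_{u,S_i}^t\phi_{ul_i},\qquad
\xi_i'=\sqrt m\sum_u\beta_u^{v_iw_i}\Phi_{u,S_i}^t\phi_{ul_i}.
\]
Replace both by zero if $S_i$ is not $\delta$-isometric. Given the columns in $S_i$, the pair $(\xi_i,\xi_i')$ is centered Gaussian. When $S_i$ is isometric, its covariance blocks on $S_i$ are within $\delta$ of $I$, $0$ and $(1-\gamma_{v_iw_i}^2)I$. In all cases its covariance $\Sigma_i$ satisfies $\Sigma_i\preceq(1+\delta)^2I$.

Divide the $i$th pair by $1+\delta$, and add $(I-\Sigma_i/(1+\delta)^2)^{1/2}$ times a fresh standard Gaussian vector. The result is standard Gaussian given the past. We obtain an array $g$ of independent standard Gaussians with $\E[g\mid\Phi]=\xi/(1+\delta)$.

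Let
\[
F(\xi)=\sup\sum_{i=1}^J\big(\ip{\xi_i}{e_i}\cos\alpha_i+\ip{\xi_i'}{e_i'}\sin\alpha_i\big),
\]
where the supremum is over all unit vectors in $\real^N$ for which every run has length at most $1$. The function $F$ is convex, positively homogeneous and $\sqrt J$-Lipschitz.

By summation by parts, a run of $r$ vectors contributes to $F(g)$ at most twice the largest norm of a partial sum of its $r$ weighted Gaussian vectors. By Doob's inequality, this has expectation at most $4\sqrt{rN}$. The Cauchy--Schwarz inequality and the hypotheses on $T$ and $J$ give
\[
\E F(g)\le8\sqrt{TJN}\le\eta J\tau/4 .
\]
By Jensen's inequality and Gaussian concentration, for $t>0$,
\[
\E e^{tF(\xi)/(1+\delta)}\le\E e^{tF(g)}\le e^{t\eta J\tau/4+t^2J/2}.
\]
If the vectors exist, then $F(\xi)/(1+\delta)\ge(1+3\eta/4)J\tau/(1+\delta)\ge(1+\eta/2)J\tau$. By Chernoff's bound, this has probability at most $\exp(-(1+\eta/4)^2J\tau^2/2)\le n^{-(1+\eta/2)J}$.

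\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
Let $V(x)=\min_c\sum_v(d_v/\pi_v)(x_v-c)^2$, so that $\osc(x)^2/2\le V(x)\le L^3\osc(x)^2$. Let $\tilde x_v$ be the mean of $x$ over $\mathcal N_v$. Keeping the minimizing $c$ fixed and using the symmetry of the graph, we get
\[
\E V(P_kx)\le V(x)-\sum_v\sum_{u\in\mathcal N_v}(x_u-\tilde x_v)^2 .
\]
The graph is connected and non-bipartite. So any two nodes are joined by a chain of at most $L$ nodes in which consecutive nodes share a neighbor. Hence two nodes that share a neighbor differ by at least $\osc(x)/L$, and the double sum is at least $\osc(x)^2/(2L^2)\ge V(x)/(2L^5)$.

After $W$ steps, a coordinate vector therefore has expected squared oscillation at most $2L^3\mu^4$. Except with probability $8L^6\mu^4$, all $L$ coordinate vectors then have oscillation at most $1/(2L)$. By linearity, this implies that the oscillation of every vector is halved. Some node stays inactive for $W$ steps with probability at most $L\mu^4$. A union bound over $k\le\mu^{-2}$ completes the proof.

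\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}
\emph{Constants.} By homogeneity, let $\|\xs\|=1$. Then $R\ge4\sqrt K$. Also $Q\ge8\log n$ by~\eqref{eq:main}, so $Q$ is large when $n$ is large. Choose $\eta\in(0,\epsilon/72]$ so small that
\begin{equation}\label{eq:eta}
(1+3\eta)(1+\eta)\kappa_0+4\sqrt\eta<1-2\eta .
\end{equation}
Put $\lambda=\epsilon/50$, $\delta=\min\{\eta/8,\lambda\epsilon/200\}$ and
\[
T=\frac{17\log R}{\lambda},\qquad q=\Big\lfloor\frac{1024KT}{\eta^2\log n}\Big\rfloor,\qquad
\theta_v=\frac{\tau}{\sqrt{b_vm}},\qquad\theta=\frac{1-\epsilon/8}{\sqrt p}.
\]
By~\eqref{eq:main}, $(1+3\eta)\theta_v/(1-a_{vv})\le\theta$. For $C$ large and $c$ small, we have $K+q\le s$, and Lemmas~\ref{lem:comp}--\ref{lem:mix} apply with $J=q+1$. Their conclusions hold together with probability at least $1-n^{-c}-\mu$, and we work on this event. In particular, $\|\Phi_u^t\Phi_ux\|_\infty\le Q\|x\|_1$ for every $x$.

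\emph{The network average.} We use an absolute probability sequence~\cite{sen}. Let $k_{\max}=\lfloor\mu^{-2}\rfloor$, let $\alpha^{k_{\max}}$ be the uniform distribution on the nodes, and put $\alpha^k=P_k^t\alpha^{k+1}$. Define
\[
\bar x^k=\sum_v\alpha_v^kx_v^k,\qquad\mu_k=\mu\sum_{v\in G_k}\alpha_v^{k+1},\qquad
t_k=-\sum_{i<k}\log(1-\mu_i),\qquad E_k=\frac{\exp(-\lambda t_k)}\theta .
\]
Note that $E_0\le2\sqrt K\le R/2$. If $i$ is the last step in $[k,k+W)$ at which $v$ is active, then $\alpha_v^{i+1}\ge\alpha_v^{k+W}$. Summing over $v$ gives $t_{k+W}-t_k\ge\mu$ whenever $k+W\le k_{\max}$.

\emph{Tracked coordinates.} Put $U_0=\Lambda$, $e^k=(\xs-\bar x^k)_{U_k}$ and $\hat e^k=e^k/\|e^k\|$. Obtain $U_{k+1}$ by adding to $U_k$ every index $l$ such that
\[
Z_l(\beta^v,\hat e^i)^2+Z_l(\beta^{vw},\hat e^{i'})^2\ge(1+\eta)^2\quad\text{for some nodes $v,w$ and some }i,i'\le k.
\]
Stop at the first $k=k_*$ with $\|e^k\|\le1/(2R)$, or at $k_*=k_{\max}$ if there is none earlier. We prove the following for all $k<k_*$ by induction.
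\begin{itemize}
\item[(P1)] $\|e^k\|\le E_k$ and $|U_{k+1}|\le K+q$.
\item[(P2)] Each $l\notin U_{k+1}$ has been kept by at most one node during steps $0,\dots,k$, and for all $v$,
\[
|z_{v,l}^k|\le\frac{1+3\eta}{1-a_{vv}}\,\mu\theta_v\|e^k\|\le\mu\theta\|e^k\| .
\]
\item[(P3)] For $v\in G_k$, we have $x_v^{k+1}=\sum_ua_{uv}\psi_u^k-\mu\zeta_v^k$ with $\|\zeta_v^k\|_\infty\le\theta\|e^k\|$. Also $\|\Phi_u^tr_u^k\|_\infty\le Q^2-1$ for all $u$.
\end{itemize}
Note that (P1) gives $\theta\|e^k\|\le1$. Since $|U_{k+1}|\le s$, (P2) implies that every entry which $H_s$ removes from $z_v^k$ has magnitude at most $\mu\theta\|e^k\|$.

Assume now that the three properties hold at all steps before $k$. Step 1 is valid for $k\le k_*$, and Steps 2--5 assume $k<k_*$.

\emph{Step 1: the nodes nearly agree.} By (P3), step $i<k$ applies $P_i$ and then changes each entry by at most $\mu Q^2$. So each entry of $\bar x$ moves by at most $\mu Q^2$ per step. Lemma~\ref{lem:mix} gives
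\[
\|x_v^i-\bar x^i\|_\infty\le4W\mu Q^2\le\sqrt\mu/2\qquad(i\le k).
\]
By (P2), the entries of $x_v^i$ outside $U_i$ are at most $\mu$ in magnitude. Hence $\xs-x_v^i-e^i$ has at most $2s$ nonzero entries, each of magnitude at most $\sqrt\mu\le Q^{-10}$. For $i,i'\le k$ with $|i-i'|\le W$, it follows that
\begin{equation}\label{eq:tiny}
\|r_u^i-\Phi_ue^i\|\le Q^{-8},\qquad\|\Phi_u^t(r_u^i-\Phi_ue^i)\|_\infty\le Q^{-8},\qquad\|e^i-e^{i'}\|\le Q^{-8}.
\end{equation}
For $i<k_*$, both $\|e^i\|$ and $\theta_v\|e^i\|$ are at least $1/Q$, so these errors are small in comparison.

For $i<k$ and $j\in U_i$, average (P3) with the weights $\alpha^{i+1}$. This gives
\begin{equation}\label{eq:rec}
e_j^{i+1}=(1-\mu_i)e_j^i+\mu_i(\chi_j^i+\bar\zeta_j^i),\qquad\|\chi^i\|\le2\delta\|e^i\|,\qquad|\bar\zeta_j^i|\le\theta\|e^i\| .
\end{equation}
Here $\bar\zeta^i$ is a convex combination of the $\zeta_v^i$, and $\chi^i$ is a convex combination of the vectors $(e^i-\sum_ua_{uv}\Phi_u^tr_u^i)_{U_i}$. The bound on $\chi^i$ uses~\eqref{eq:tiny} and the isometry of $U_i$. Both vectors are taken to be zero if $\mu_i=0$.

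Thresholding acts only near zero, in the following sense:
\begin{equation}\label{eq:stick}
\text{if $j\notin U_i$ or $\bar\zeta_j^i\ne0$, then }|\bar x_j^i|\le\sqrt\mu\text{ and }|\bar x_j^{i+1}|\le\sqrt\mu .
\end{equation}
Indeed, in these cases some node $v$ has $|x_{v,j}^i|\le\mu$, or $x_{v,j}^{i+1}=0$, or $|\psi_{v,j}^i|\le\mu$. The bounds at the start of this step then apply.

\emph{Step 2: the error decays.} Since $(1-\mu_i)^\lambda\ge1-\lambda\mu_i/(1-\mu_i)$, we have $\mu_iE_i\le(1+2\lambda)(E_{i+1}-(1-\mu_i)E_i)$. Telescoping gives, for $k'\le k$,
\begin{equation}\label{eq:tel}
\sum_{i<k'}\mu_i\exp(t_{i+1}-t_{k'})E_i\le(1+2\lambda)\big(E_{k'}-\exp(-t_{k'})E_0\big).
\end{equation}
Let $X_j^{k'}=\sum_{i<k'}\mu_i\exp(t_{i+1}-t_{k'})|\chi_j^i|$. By~\eqref{eq:rec} and~\eqref{eq:tel}, $\|X^k\|\le3\delta E_k$.

Fix $j\in U_k$. Let $k'\le k$ be the last time with $|\bar x_j^{k'}|\le\sqrt\mu$, and put $\Delta=t_k-t_{k'}$. By~\eqref{eq:stick}, we have $j\in U_{k'}$, and $\bar\zeta_j^i=0$ for $k'\le i<k$. Hence
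\begin{equation}\label{eq:free}
|e_j^k|\le\exp(-\Delta)\big(|\xs_j|-X_j^{k'}\big)+X_j^k+\sqrt\mu .
\end{equation}
If $X_j^{k'}\ge\lambda|\xs_j|$, the right side is at most $X_j^k/\lambda+\sqrt\mu$, because $\exp(-\Delta)X_j^{k'}\le X_j^k$.

Otherwise $j\in\Lambda$. Unroll~\eqref{eq:rec} from time $0$, using~\eqref{eq:tel} and $|e_j^0|\le1=\theta E_0$. This gives
\[
|\xs_j|-\sqrt\mu\le|e_j^{k'}|\le(1+2\lambda)\theta E_{k'}+X_j^{k'} .
\]
Both $\sqrt\mu$ and $X_j^{k'}$ are at most $\lambda|\xs_j|$. So $|\xs_j|\le\sigma\exp(\lambda\Delta)$, where $\sigma=\frac{1+2\lambda}{1-2\lambda}\theta E_k$. In both cases,~\eqref{eq:free} yields
\[
|e_j^k|\le|\xs_j|\min\big\{1,(\sigma/|\xs_j|)^{1/\lambda}\big\}+X_j^k/\lambda+\sqrt\mu ,
\]
where the first term is zero for $j\notin\Lambda$.

Let $Y\ge1$ be a random variable with $\mathbb P(Y\ge t)=t^{-2/\lambda}$ for $t\ge1$. By the definition of $p$, the squares of the first terms sum to
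\[
\E\sum_{j:\,|\xs_j|\le\sigma Y}(\xs_j)^2\le p\sigma^2\,\E Y^2=\frac{p\sigma^2}{1-\lambda}.
\]
Consequently
\[
\|e^k\|\le\big((1+5\lambda)(1-\epsilon/8)+3\delta/\lambda\big)E_k+\sqrt{s\mu}\le(1-\epsilon/100)E_k+\sqrt{s\mu}.
\]
Since $\sqrt{s\mu}\le\epsilon\|e^k\|/100$, this proves $\|e^k\|\le E_k$. In particular $E_k>1/(2R)$, so
\begin{equation}\label{eq:time}
t_k<2\lambda^{-1}\log R .
\end{equation}

\emph{Step 3: few null coordinates are tracked.} Let $i<i'\le k$ and $j\in U_{i'}$. Consider the times $\ell\in[i,i']$ at which $|\xs_j-e_j^\ell|\le\sqrt\mu$. Between the first and the last of them, the net change of $e_j$ is at most $2\sqrt\mu$. By~\eqref{eq:stick}, every other step $\ell$ changes $e_j$ by $-\mu_\ell(e_j^\ell-\chi_j^\ell)$. Minkowski's inequality gives
\[
\|e^{i'}-e^i\|\le2\sum_{i\le\ell<i'}\mu_\ell\|e^\ell\|+2\sqrt{s\mu}.
\]
If $t_{i'}-t_i\le1/4$, apply this at the time in $[i,i']$ when the error is farthest from $e^i$. We obtain $\|e^{i'}-e^i\|\le4(t_{i'}-t_i)\|e^i\|+4\sqrt{s\mu}$. Therefore
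\[
\|\hat e^{i'}-\hat e^i\|\le8(t_{i'}-t_i)+Q^{-8},
\]
and this bound is trivial when $t_{i'}-t_i>1/4$. By~\eqref{eq:time}, any $2J\le2s$ of the vectors $\hat e^0,\dots,\hat e^k$, taken in time order, form a path of length at most $T$.

Suppose that $|U_{k+1}|>K+q$. List the first $J$ null indices in their order of entry. The two vectors responsible for the entry of each index are supported on $\Lambda$ and on indices that entered earlier. These sets are isometric by Lemma~\ref{lem:rip}. This contradicts Lemma~\ref{lem:few}, and (P1) follows.

\emph{Step 4: an untracked coordinate stays at one node.} Let $i\le k$. By~\eqref{eq:tiny},
\begin{equation}\label{eq:score}
\big|g_{v,l}^i-\theta_v\|e^i\|Z_l(\beta^v,\hat e^i)\big|\le\eta\theta_v\|e^i\| .
\end{equation}
Isometry and~\eqref{eq:tiny} also give $\|\rho_v^i\|\ge(1-\eta)\sqrt{b_v}\|e^i\|$. So by~\eqref{eq:barrier},
\begin{equation}\label{eq:keep}
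\text{$v$ keeps $l$ at step $i$ only if }|z_{v,l}^i|\ge(1-2\eta)\mu\theta_v\|e^i\| .
\end{equation}

Let $l\notin U_{k+1}$. Then $|g_{v,l}^k|\le(1+2\eta)\theta_v\|e^k\|$ for every $v$. If no node keeps $l$ at any step up to $k$, then $h_{v,l}^k=0$ for every $v$, and (P2) holds for $l$.

Otherwise, let $i\le k$ be the first step at which $l$ is kept, and let $v$ be a node that keeps it then. Since $h_{v,l}^i=0$, the bounds~\eqref{eq:score} and~\eqref{eq:keep} give $|Z_l(\beta^v,\hat e^i)|\ge1-3\eta$. Since $l\notin U_{k+1}$, every node $w$ satisfies
\[
Z_l(\beta^{vw},\hat e^k)^2\le(1+\eta)^2-(1-3\eta)^2\le9\eta .
\]
The score is linear in $\beta$, and $\beta^w=\gamma_{vw}\beta^v+\beta^{vw}$. Therefore
\begin{equation}\label{eq:g}
|g_{w,l}^k|\le\big((1+\eta)\gamma_{vw}+4\sqrt\eta\big)\theta_w\|e^k\| .
\end{equation}

By induction, no node other than $v$ has kept $l$ before step $k$. Every current iterate is either still zero or was computed within the last $W$ steps. For both algorithms, $|h_{w,l}^k|$ is thus at most $a_{vw}$ times the largest value of $|z_{v,l}|$ over those steps. By (P2) and~\eqref{eq:tiny},
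\begin{equation}\label{eq:h}
|h_{w,l}^k|\le a_{vw}\frac{(1+3\eta)(1+\eta)}{1-a_{vv}}\,\mu\theta_v\|e^k\| .
\end{equation}
For $w\ne v$, combine~\eqref{eq:g} and~\eqref{eq:h}, using $\theta_v/\theta_w=\sqrt{b_w/b_v}$ and~\eqref{eq:eta}. We get $|z_{w,l}^k|<(1-2\eta)\mu\theta_w\|e^k\|$, so $w$ does not keep $l$. For $w=v$, the bound in (P2) follows from~\eqref{eq:h} and the inequality
\[
a(1+3\eta)(1+\eta)+(1-a)(1+2\eta)\le1+3\eta,\qquad a=a_{vv}\le1/3 .
\]
This proves (P2).

\emph{Step 5: thresholding removes little.} Put $\varepsilon=\mu\theta\|e^k\|$. Entries removed from any $z_u^k$ are at most $\varepsilon$ in magnitude. This bounds $\zeta_v^k$ for DiFIGHT.

For MoDiFIGHT there is a second thresholding. By (P2), the entries of $\sum_ua_{uv}\hat\psi_u^k$ outside $U_{k+1}$ are at most $\varepsilon/d_v$. So the second thresholding removes only entries of at most this size. If it removes a nonzero entry, then some neighbor kept that coordinate, and the first thresholding removed at most $(1-1/d_v)\varepsilon$ from the average. The total is at most $\varepsilon$ in every case.

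Finally, $\|\Phi_u^tr_u^k\|_\infty\le Q\sqrt sE_0+1\le Q^2-1$. This proves (P3) and completes the induction.

We have $t_{k_{\max}-1}\ge\mu\lfloor(k_{\max}-1)/W\rfloor\ge\mu^{-1/2}$, so~\eqref{eq:time} forces $k_*<k_{\max}$. By Step 1, $\|x_v^{k_*}-\xs\|\le1/(2R)+\sqrt{2s\mu}\le1/R$ for every $v$.

\emph{Step 6: the final phase.} Suppose that at some step all errors $\varepsilon_u=x_u-\xs$ have norm at most $1/R$. Then $\|\psi_u-\xs\|_\infty<2/R\le\frac12\min_{j\in\Lambda}|\xs_j|$. Every thresholding in this step therefore retains $\Lambda$, and acts on the error as a coordinate projection.

Let $x_v^+$ be the update that $v$ would make if it were active. Let $\mathcal J$ be the union of the supports of all $x_u$ and all $x_v^+$, so that $|\mathcal J|\le2Ls$. Put
\[
\xi_u=(\psi_u-\xs)_{\mathcal J},\qquad\hat\xi_u=(\hat\psi_u-\xs)_{\mathcal J},\qquad\bar\xi_v=\sum_ua_{uv}\hat\xi_u .
\]
Since $\mu\|\Phi_{u,\mathcal J}\|^2\le2\mu LsQ\le1$, we have $\|\xi_u\|^2\le\|\varepsilon_u\|^2-\mu\|r_u\|^2$ and $\|\xi_u-\varepsilon_u\|^2\le\mu\|r_u\|^2$. Hence
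\begin{equation}\label{eq:final}
\|x_v^+-\xs\|^2\le\|\bar\xi_v\|^2\le\sum_ua_{uv}\big(\|\varepsilon_u\|^2-\Delta_{uv}\big),
\end{equation}
where
\[
\Delta_{uv}=\mu\|r_u\|^2+\|\xi_u-\hat\xi_u\|^2+\|\hat\xi_u-\bar\xi_v\|^2\ge\tfrac13\|\varepsilon_u-\bar\xi_v\|^2 .
\]
So the largest error never increases again, which proves part 1).

For part 2), let $V=\sum_v(d_v/\pi_v)\|\varepsilon_v\|^2$ and $\Delta=\sum_v\sum_{u\in\mathcal N_v}\Delta_{uv}$. By~\eqref{eq:final}, one step lowers the conditional expectation of $V$ by at least $\Delta$. Up to constant factors, $\Delta$ bounds $\|\varepsilon_u-\varepsilon_{u'}\|^2$ for nodes that share a neighbor, and hence for all pairs of nodes. It also bounds each $\|\Phi_u\varepsilon_u\|^2$, and therefore each $\|\Phi\varepsilon_v\|^2$.

The vector $\varepsilon_v$ is $s$-sparse, because the support of $x_v$ contains $\Lambda$. When $s\le M$, any $s$ columns of $\Phi$ are almost surely linearly independent. Thus $\Delta\ge\gamma V$ for some $\gamma\in(0,1)$ that depends on $\Phi$, $\mu$ and the network, but not on the step. Condition on $\Phi$ and on the history up to step $\lceil\mu^{-2}\rceil$, at which the network has recovered $\xs$. From that step on, $(1-\gamma)^{-k}V_k$ is a nonnegative supermartingale, so it is almost surely bounded. This proves part 2).

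\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We compare the algorithm with a fictitious run, a device used for matching pursuit in~\cite{tg}. Let $\sigma$ attain the maximum in the definition of $p$. Put $\Lambda_0=\{j\in\Lambda:|\xs_j|\le\sigma\}$ and $x^\circ=\xs_{\Lambda_0}/\|\xs_{\Lambda_0}\|$, so that $\|x^\circ\|_\infty\le1/\sqrt p$. The vector $\xi=\sqrt m\Phi x^\circ$ is standard Gaussian. For $j\in\Lambda_0$, write
\[
\sqrt m\,\phi_j=x_j^\circ\xi+\xi_j .
\]
Each $\xi_j$ is centered Gaussian with covariance at most $I$. It is independent of $\xi$ and of the columns outside $\Lambda_0$.

In the fictitious run, the entries in $\Lambda_0$ of every gradient are set to zero. Its iterates vanish on $\Lambda_0$. Its residual vectors $\rho_v^k$ depend only on $\xi$, the columns outside $\Lambda_0$ and the groups $G_i$. They are therefore independent of the $\xi_j$.

Put $\eta=\epsilon/16$ and $c=\eta^2/4$. Except with probability $5n^{2c-\eta^2}$, the following two bounds hold for all $v$, all $j\in\Lambda_0$ and all $k\le n^c$. The restriction of $\xi$ to the rows of $\mathcal B_v$ has norm at most $\sqrt{b_vm}+\eta\tau$, and $|\ip{\xi_j}{\rho_v^k}|\le\eta\tau\|\rho_v^k\|$. Then
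\[
\sqrt m\,|\ip{\phi_j}{\rho_v^k}|\le\big(\sqrt{1-\epsilon/2}+2\eta\big)\tau\|\rho_v^k\|\le(1-2\eta)\tau\|\rho_v^k\| .
\]
Suppose also that the conclusions of Lemma~\ref{lem:comp} hold, and that the true and fictitious iterates agree up to step $k$. Then $h_v^k$ vanishes on $\Lambda_0$. By~\eqref{eq:barrier}, each entry of the true vector $z_v^k$ in $\Lambda_0$ is either zero or strictly smaller in magnitude than $s$ null entries. So $H_s(z_v^k)$ is the same in both runs, and the runs agree at step $k+1$. Induction completes the proof.

\section{Proof of Theorem~\ref{thm:iht}}\label{app:iht}
Write $\Psi=\Phi/\sqrt L$, $y=\Psi\xs$ and $r^k=y-\Psi x^k$. The entries of $\Psi$ are $\mathcal N(0,1/M)$. Put
\[
\Lambda_1=\{j:|\xs_j|>\vartheta\},\qquad D=1-\omega,\qquad\nu=(s-|\Lambda_1|)\vartheta^2,\qquad a=\mu\nu .
\]
Then $s\vartheta^2-1\le\nu\le s\vartheta^2$ and $\nu\omega\ge C_0-1$. Passing to subsequences, we may assume that $a$ converges in $[0,\infty]$. All statements below hold with probability tending to one, and $o(1)$ refers to $n\to\infty$. The sign $\approx$ denotes equality up to an error that, for large $n$, is made uniformly as small as we wish by taking $C_0$ large.

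\emph{An energy function.} Let
\[
F(x,x')=\tfrac12\|x-x'\|^2+\mu\ip{y-\Psi x}{y-\Psi x'} .
\]
This is the analogue of the two-step energy for threshold networks~\cite{gfp}. It is symmetric, and $x^{k+1}$ minimizes $F(x^k,\cdot)$ over the $s$-sparse vectors. So $F(x^k,x^{k+1})$ is nonincreasing in $k$, for every $\mu$. It tends to zero if $x^k\to\xs$. A single negative value therefore proves failure.

\emph{Geometry of the columns.} We use four facts.
\begin{itemize}
\item[(F1)] The support $\mathcal J$ of $x^1$ consists of $\Lambda_1$ and $s-|\Lambda_1|$ null indices. Up to sign, the columns of these null indices equal $\vartheta y+\xi_l+o(1)$, where the $\xi_l$ and the columns in $\Lambda$ are asymptotically orthonormal.
\item[(F2)] If $r$ lies in the span of the columns in $\Lambda\cup\mathcal J$, then $|(\Psi^tr)_l|\le(\vartheta+o(1))\|r\|$ for all $l\notin\Lambda\cup\mathcal J$.
\item[(F3)] For every $r$, at least $2s$ null indices satisfy $|(\Psi^tr)_l|\ge(\vartheta-o(1))\|r\|$.
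\item[(F4)] Every submatrix of $s$ columns has norm at most $\vartheta\sqrt s+2$.
\end{itemize}
For (F1), note that $\Psi^ty\to\xs$ on $\Lambda$, while the $s$ largest null entries tend to $\vartheta$ in magnitude. The selection of $\mathcal J$ is independent of the components of the null columns orthogonal to $y$.

For (F2), condition on the columns in $\Lambda\cup\mathcal J$ and on all components along $y$. The remaining components are still independent Gaussians. So the squared projections of the other columns on the span, multiplied by $M$, are distributed as a subfamily of $n$ independent $\chi^2$ variables with a fixed number of degrees of freedom. Their maximum is at most $(2+o(1))\log n$.

Fact (F3) follows from Lemma~\ref{lem:comp}. Fact (F4) is the standard tail bound for the norm of a Gaussian matrix, with a union bound over $n^s$ sets.

\emph{The frozen iteration.} Consider gradient descent from zero restricted to $\mathcal J$, with all inner products replaced by their limits in (F1). Its entries are $u_k\xs_j$ on $\Lambda_1$ and $\pm\vartheta c_k$ on the null part of $\mathcal J$, where $u_0=c_0=0$ and
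\begin{align*}
u_{k+1}&=u_k+\mu(1-\nu c_k-u_k),\\
c_{k+1}&=(1-a)c_k+\mu(1-Du_k-c_k).
\end{align*}
Its residual has norm $N_k$, where
\[
N_k^2=\omega(1-\nu c_k)^2+D(1-\nu c_k-u_k)^2+\nu c_k^2 .
\]
Its gradient step on $j\in\Lambda\setminus\Lambda_1$ would be $\mu(1-\nu c_k)\xs_j$. The equation $c_2=\mu N_1$ implies
\[
3-2\mu(\nu+D+2)+\mu^2(1+\nu+D+D^2)=0 .
\]
The roots of this quadratic sum to at least $2$, so at most one lies in $(0,1)$. Let $\mu_0$ be that root, or $1$ if there is none. When $a<3$, we have $c_2/\mu\approx2-a$ and $N_1\approx|1-a|$, and $c_2/\mu-N_1$ is bounded away from zero. There are three cases.

\emph{Case 1: $a\ge3$.} Here $F(x^0,x^1)=\mu\|y\|^2-\frac12\|x^1\|^2$, and $\|x^1\|^2=\mu^2(\nu+D+o(1))$. So $F(x^0,x^1)<0$.

\emph{Case 2: $a\le7/5$, or $a<3$ and $c_2>\mu N_1$.} Then $a\le8/5$. We show that the support remains $\mathcal J$ forever. The recursions give
\[
u_{k+1}-c_{k+1}=(1-\mu\omega)(u_k-c_k)+\mu Dc_k,\qquad
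c_{k+1}=\mu\sum_{i=0}^k(1-a)^i(1-Du_{k-i}-c_{k-i}).
\]
By induction, $0\le c_k\le2/\nu$ and $0\le u_k-c_k\le2/(\nu\omega)$, so that $0\le Du_k+c_k\le6/(\nu\omega)$. Hence $1-\nu c_k\approx(1-a)^k$ and $N_k\approx|1-a|^k$, uniformly in $k$.

At step $k\ge1$, the new entries on $\mathcal J$ have magnitude at least $\vartheta c_{k+1}$. By (F2), the competing entries are asymptotically at most $\mu\vartheta\max\{N_k,|1-\nu c_k|\}$. The former bound exceeds the latter by a fixed fraction of $\vartheta c_{k+1}$, for the following reasons.
\begin{itemize}
\item If $a\le1$, then $c_{k+1}/\mu\ge(1-\frac6{\nu\omega})(1+(1-a)^k)$.
\item If $a>1$ and $k\ge2$, then $c_{k+1}/\mu\approx(1-(1-a)^{k+1})/a\ge0.54$, while $|1-a|^k\le0.36$.
\item If $a>1$ and $k=1$, the maximum equals $N_1$, and $c_2>\mu N_1$.
\end{itemize}
The limiting Gram matrix of $\mathcal J$ is positive definite, and $\mu$ times its norm is at most $\mu(\sqrt\nu+1)^2\le1.7$. So the actual restricted iterates differ from the limiting ones by $o(1)\min\{\mu k,1\}=o(c_k)$, uniformly in $k\ge1$. The comparison therefore holds for the actual iteration at every step, and IHT never leaves $\mathcal J$. Since $\omega>0$, the set $\mathcal J$ misses part of $\Lambda$.

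\emph{Case 3: $7/5<a<3$ and $c_2<\mu N_1$.} Then $|c_2|<\mu N_1$ and $a\ge1.49$. By (F3), all null indices of $\mathcal J$ are removed in the second step. If $\mathcal J'$ is the new support, then
\[
x^2=\mu(\Psi^tr^1)_{\mathcal J'}+x^1_{\mathcal J'\cap\Lambda_1},
\]
and the last term has norm at most $2\mu$. By (F1), $\Psi x^1\approx ay$ and $r^1\approx(1-a)y$. Using (F3) for a lower bound on $\|x^2\|$ and (F4) for an upper bound, we find
\[
\frac{\|x^1\|^2}\mu\approx a,\qquad\frac{\ip{x^1}{x^2}}\mu\approx0,\qquad\ip{\Psi x^2}{r^1}\approx\frac{\|x^2\|^2}\mu\approx a(a-1)^2 .
\]
By (F4), $\|\Psi x^2\|$ is bounded by an absolute constant. Hence $\ip{r^2}{y}\approx\varrho$, where $\varrho=1+a(a-1)$. The vector $\varrho x^1$ is $s$-sparse, so
\[
\frac{F(x^2,x^3)}\mu\le\frac{F(x^2,\varrho x^1)}\mu\approx\frac a2\big((a-1)^2+\varrho^2\big)+\varrho(1-a\varrho)\le\varrho\Big(1-\frac49a\varrho\Big).
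\]
The last inequality uses $0\le a-1\le\varrho/3$. For $a\ge1.49$ we have $a\varrho>2.5$, so the right side is below $-1/9$. Thus $F(x^2,x^3)<0$, which completes the proof.

\end{document}
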